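# THE COST OF A POOR STARTING POINT IN CONVEX OPTIMIZATION WITH A BARRIER ORACLE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the number of calls to a $\vartheta$-self-concordant barrier for a closed convex set $P$ that are needed to solve

$$Ax=b,\qquad x\in P .$$

Freund bounded this number by $O(\sqrt\vartheta\ln(\vartheta+\gamma+\Delta+1/\delta))$. Here $\gamma$ bounds a geometry measure of the feasible region, and the given interior point of $P$ lies at distance at least $\delta$ from the boundary and at most $\Delta$ from a reference point. Let $M=\sqrt\vartheta\ln(\gamma+\Delta+1/\delta)$ and fix $\kappa\in(0,1]$. For the Euclidean norm, worst-case barriers, unrestricted dimension, and $\vartheta,\gamma$ above an absolute constant, we show that the randomized oracle complexity is $\Theta(M)$ if $M\le\gamma^{2-\kappa}$, and $\Theta(\gamma^2\ln M)$ if $M\ge\gamma^{2+\kappa}$. In between we determine it within a factor $O(\ln\gamma)$. Thus a poor starting point alone can force the full cost of Freund's bound. The dependence on the starting point can be made doubly logarithmic, but only by replacing $\ln\gamma$ with $\gamma^2$.

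**AMS Subject Classification:** 90C25, 90C51, 90C60

**Keywords:** Convex Optimization, Oracle Complexity, Lower Bounds, Barrier Method

## 1 Introduction, Motivation, and Main Result

Let $P$ be a closed convex subset of a finite-dimensional Euclidean space $X$, and let $F$ be a $\vartheta$-self-concordant barrier for $P$. This paper is about phase I of the problem

$$\begin{array}{lll} G_P: & \mathrm{minimize}_x & c^Tx\\ & \mathrm{s.t.} & Ax=b,\quad x\in P,\end{array}$$

that is, about computing a feasible solution.

Complexity bounds for this task, such as those of Renegar [12] and Freund [4], contain two kinds of terms. Some describe the problem, and others describe the point from which the algorithm happens to start. Terms of the second kind arise because the barrier method must follow a path away from its starting point. It is not evident that every algorithm must pay for them. When the feasible region is known to be well shaped, one might hope to abandon a poor starting point quickly. We determine to what extent this is possible.

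### 1.1 The Geometry Measure and the Starting Data

As in [4], the input includes a reference point $x^r\in X$ and a point $x^0\in\mathrm{int}P$. With $B(x,\rho)$ denoting the closed Euclidean ball, the geometry measure of [4] is

$$g:=\min\left\{\frac{\max\{\|x-x^r\|,1\}}{\min\{\rho,1\}}\ \Big|\ Ax=b,\ B(x,\rho)\subset P\right\}.$$

Given $\vartheta\ge1$, $\gamma\ge2$, $\delta\in(0,1]$ and $\Delta\ge0$, we consider all instances with

$$g\le\gamma,\qquad \mathrm{dist}(x^0,\partial P)\ge\delta,\qquad \|x^0-x^r\|\le\Delta. \tag{1}$$

By Theorem 3.1 of [4], Freund's algorithm FEAS finds a feasible solution of such an instance in

$$O\left(\sqrt\vartheta\,\ln(\vartheta+\gamma+\Delta+1/\delta)\right) \tag{2}$$

Newton iterations.

### 1.2 The Oracle Model

An algorithm is given $A,b,x^0,x^r,\vartheta,\gamma,\delta,\Delta$, and may query any point $x\in X$. If $x\in\mathrm{int}P$, the oracle returns $F(x)$ and all derivatives of $F$ at $x$. Otherwise it answers "outside". Computation between queries is free.

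Let $\mathcal Q=\mathcal Q(\vartheta,\gamma,\delta,\Delta)$ be the least number of queries with which a randomized algorithm can output a feasible solution, with probability at least $2/3$, on every instance satisfying (1) in every dimension. An iteration of FEAS uses $O(1)$ queries, so (2) bounds $\mathcal Q$.

### 1.3 Main Result

Define

$$L:=\ln(\gamma+\Delta+1/\delta),\qquad M:=\sqrt\vartheta\,L,\qquad U:=\min\{M,\ \gamma^2\ln M\}.$$

**Theorem 1.1** *There is an absolute constant $C_0$ such that, for all $\vartheta,\gamma\ge C_0$, $\delta\in(0,1]$ and $\Delta\ge0$,*

$$\Omega(U/\ln\gamma)\le\mathcal Q\le O(U).$$

*Furthermore, for each $\kappa\in(0,1]$, with constants depending only on $\kappa$:*

*(i) if $M\le\gamma^{2-\kappa}$, then $\mathcal Q=\Theta(M)$;*

*(ii) if $M\ge\gamma^{2+\kappa}$, then $\mathcal Q=\Theta(\gamma^2\ln M)$.*

*The upper bounds are attained by deterministic algorithms that use at most two derivatives of $F$.*

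### 1.4 Comments and Discussion

#### 1.4.1 General Comments

To see what (i) says about the starting point, take $\Delta=0$, $\delta\le1/\vartheta$ and $\gamma=C_0\sqrt\vartheta\ln(1/\delta)$. From a well-chosen $x^0$, FEAS would solve any such instance in $O(\sqrt\vartheta(\ln\vartheta+\ln\ln(1/\delta)))$ iterations. From the given $x^0$, every algorithm needs $\Omega(\sqrt\vartheta\ln(1/\delta))$ queries in the worst case. The same holds with $\Delta$ in the role of $1/\delta$. Hence neither of the starting-point terms in (2) can be dropped.

Our hard instances have all feasible points within distance $\gamma$ of $x^r$. The conclusion therefore persists when the phase-II measure $D_\epsilon$ of [4], the largest distance from $x^r$ to an $\epsilon$-optimal solution, is also at most $\gamma$. Part (i) remains true if outside queries return a separating hyperplane; see Remark 5.1.

The lower bounds use specially constructed barriers, in dimension polynomial in $M$ and $\gamma$. They make no claim about a fixed explicit barrier, such as the logarithmic barrier of linear programming. We do not close the gap of $O(\ln\gamma)$ near $M=\gamma^2$.

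#### 1.4.2 On Trading Geometry against the Starting Point

Fix $\vartheta,\gamma\ge C_0$ and $\Delta$. For all sufficiently small $\delta$, part (ii) gives

$$\mathcal Q=\Theta\left(\gamma^2\ln\ln(1/\delta)\right).$$

So (2) can be improved exponentially in its dependence on $x^0$, at an exponential cost in its dependence on $\gamma$.

Intermediate bounds are settled as well. For fixed $\beta\in(0,1)$, the bound $\mathcal Q=O(\gamma^aM^\beta)$ is true if $a>2(1-\beta)$ and false if $a<2(1-\beta)$. For the first claim, use $U\le M$ when $M\le\gamma^{2+\kappa}$ and $U\le\gamma^2\ln M$ otherwise. For the second, take $M=\gamma^{2-\kappa}$. In both cases choose $\kappa$ small.

#### 1.4.3 Relation to Earlier Work

Freund and Vera [5] prove lower bounds in terms of geometry measures for separation oracles, where there is no barrier and no given interior point. The lower bounds of Nesterov and Todd [10] and of Allamigeon, Gaubert and Vandame [1] concern methods that take short steps or stay near the central path. We place no restriction on the iterates.

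Several of our ingredients are borrowed. Hiding directions so that they must be discovered in order goes back to Nemirovski and Yudin [7] and Nemirovski [6]. Our use of a function that is quadratic near zero and asymptotically linear along a hidden direction is inspired by the wall function of Bubeck et al. [2]. The main new step is to link arbitrarily many hard sets while the barrier parameter stays of the same order and $g$ grows only like the square root of their number.

Our algorithm uses the progress argument of the perceptron [11], combined with a center-of-gravity type search over an unknown scale. Carmon and Hinder [3] use a related bisection over step sizes.

## 2 Summary of Barrier Calculus

We write $a\lesssim a'$ if $a\le Ca'$ for an absolute constant $C$. When a point and a direction are understood, $f',f'',f'''$ denote directional derivatives, and dotted letters denote the components of the direction.

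A $\vartheta$-self-concordant barrier for $P$ is a convex $C^3$ function on $\mathrm{int}P$ that tends to $+\infty$ at $\partial P$ and satisfies $|F'''|\le2(F'')^{3/2}$ and $(F')^2\le\vartheta F''$. We use three standard facts; see [8] and Theorem 2.1.1 and Propositions 2.3.2 and 5.1.4 of [9].

- **(B1)** If $x\in\mathrm{int}P$ and $v^T\nabla^2F(x)v<1$, then $x+v\in\mathrm{int}P$.
- **(B2)** If $x\in\mathrm{int}P$ and $w\in P$, then $\nabla F(x)^T(w-x)\le\vartheta$.
- **(B3)** The function $400[F(x/t)-2\vartheta\ln t]$ is an $800\vartheta$-self-concordant barrier for the closure of $\{(x,t)\mid t>0,\ x/t\in P\}$.

**Proposition 2.1** *Let $x\in\mathrm{int}P$ and $x+t^*v\in\partial P$ with $t^*>0$. Then for $t\in[t^*/2,t^*)$,*

$$\nabla F(x+tv)^Tv\ge\frac1{t^*-t}-\frac{4\vartheta}{t^*}.$$

**Proof:** Let $\varphi(t)=F(x+tv)$. Then $\varphi'(t^*/2)\ge-2\vartheta/t^*$ by (B2), and $\varphi''(t)\ge(t^*-t)^{-2}$ by (B1). Integrate from $t^*/2$ to $t$. ∎

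Two elementary differentiation rules are given in the Appendix.

## 3 Complexity of Computing a Feasible Solution from a Poor Starting Point

Translate $X$ so that the projection of $x^r$ onto $V:=\{x\mid Ax=b\}$ is the origin. Then $V$ is a subspace and $\|x^r\|\le\gamma$. By (1) there are $\breve x\in V$ and $\rho\in[1/\gamma,1]$, unknown to the algorithm, with

$$B(\breve x,\rho)\subset P,\qquad \|\breve x\|\le\gamma\rho .$$

The starting point enters only through the following lemma, which is proved at the end of the section.

**Lemma 3.1** *Given $x\in V$ with $\|x\|\le4\gamma$, one can use $O(\ln M)$ queries either to certify that $x\in P$ and $\mathrm{dist}(x,\partial P)\ge1/(60\vartheta\gamma^3)$, or to compute a unit vector $a$ with*

$$a^T(\breve x-x)\le-\rho/2. \tag{3}$$

Given a list of pairs $(a_i,x_i)$ produced in this way, define for $\theta\in[1,5\gamma]$

$$\phi(\theta):=\min\left\{\|y\|^2\ \big|\ y\in V,\ \|y\|\le4\gamma,\ a_i^T(y-\theta x_i)\le-1\text{ for all }i\right\}. \tag{4}$$

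This is a convex function with values in $[0,+\infty]$.

**Algorithm CUT:** Start with an empty list. Let $\hat\theta$ be the median of the density proportional to $e^{-\phi}$, and let $\hat y$ solve (4) at $\hat\theta$. Apply Lemma 3.1 to $x=\hat y/\hat\theta$. If $x$ is certified, output it. Otherwise append $(a,x)$ to the list and repeat.

**Theorem 3.1** *Under (1), algorithm CUT uses $O(\gamma^2\ln M)$ queries. Its output is a feasible $x$ with $\|x-x^r\|\le5\gamma$ and $\mathrm{dist}(x,\partial P)\ge1/(60\vartheta\gamma^3)$.*

**Proof:** Let $Z=\int_1^{5\gamma}e^{-\phi}\le5\gamma$. By (3), the point $y=4\breve x/\rho$ is feasible in (4) whenever $|\theta-4/\rho|\le1/(4\gamma)$. Thus $Z\ge e^{-16\gamma^2}/(2\gamma)$ throughout. It suffices to show that each new pair reduces $Z$ by a constant factor.

Let $\phi^+\ge\phi$ be the updated function. Any $y$ that remains feasible at $\hat\theta$ has $a^T(y-\hat y)\le-1$. Since $\hat y$ is the least-norm point of the old feasible set,

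$$\|y\|^2\ge\|\hat y\|^2+\|y-\hat y\|^2\ge\phi(\hat\theta)+1 .$$

By convexity, $\phi^+\ge\phi(\hat\theta)+1$ on one entire side of $\hat\theta$.

Regarded as a function of its own quantile, the density $e^{-\phi}/Z$ has derivative $-\phi'$, and so is concave. Between the quartiles it is therefore at least half its value at the median. Hence $e^{-\phi^+}\le(2/e)e^{-\phi}$ on a set carrying a quarter of the mass, and $Z$ is multiplied by at most $0.94$. ∎

**Remark 3.1** *The output can serve as $x^0$ in the bound (8) of [4]. An $\epsilon$-optimal solution of $G_P$ is then obtained in $O(\gamma^2\ln M+\sqrt\vartheta\ln(\vartheta+\gamma+D_\epsilon+\|c\|/\epsilon))$ queries.*

**Proof of Lemma 3.1:** Let $\beta=1/(2\gamma)\le\rho/2$. For (3) it suffices that

$$a^T(w-x)\le\beta\quad\text{for all }w\in P, \tag{5}$$

as one sees by taking $w=\breve x+\rho a$. We query $x$ and distinguish three cases.

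*Case 1: $x\in\mathrm{int}P$ and $\|\nabla F(x)\|\ge2\vartheta\gamma$.* The normalized gradient satisfies (5) by (B2).

*Case 2: $x\in\mathrm{int}P$ and $\|\nabla F(x)\|<2\vartheta\gamma$.* We certify $x$. Write $x=\breve x+tv$ with $\|v\|=1$ and $0\le t\le5\gamma$, and let this ray leave $P$ at $t^*\in[\rho,\infty]$. By convexity, $\mathrm{dist}(x,\partial P)\ge\rho(1-t/t^*)$, which is enough if $t\le t^*/2$. Otherwise $t^*\le10\gamma$, and Proposition 2.1 gives $t^*-t\ge1/(6\vartheta\gamma)$. The stated distance bound follows.

*Case 3: $x\notin\mathrm{int}P$.* Write $x=x^0+\ell v$ with $\|v\|=1$ and $\delta\le\ell\le\Delta+5\gamma$. The segment from $x^0$ to $x$ meets $\partial P$ at some $t^*\in[\delta,\ell]$. Consider the grid

$$t_0=\delta/2,\qquad t_{i+1}=\min\left\{\ell,\ t_i+\frac{\min\{t_i,\ \ell+\beta-t_i\}}{8\vartheta}\right\}.$$

Every step but the last multiplies either $t_i$ by $1+\frac1{8\vartheta}$ or $\ell+\beta-t_i$ by $1-\frac1{8\vartheta}$. The grid therefore has $O(\vartheta L)$ points, and bisection finds the last grid point $t<t^*$ in $O(\ln M)$ queries.

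Let $p=\nabla F(x^0+tv)$. Since $t^*-t\le\min\{t,\ell+\beta-t\}/(8\vartheta)$, Proposition 2.1 yields

$$p^Tv\ge\frac1{2(t^*-t)}\ge\frac{\vartheta}{\ell+\beta-t}.$$

For $w\in P$, (B2) now gives $p^T(w-x)\le\vartheta-(\ell-t)p^Tv\le\beta\|p\|$. So $a=p/\|p\|$ satisfies (5). ∎

## 4 Construction of Hard Ground-Sets

Fix integers $k\ge6$ and $m,n,d\ge1$. Put $J=kmn$, and fix an integer $N\in[1,J]$. Our sets consist of points $(s,z)$, where $s$ is a scalar and $z$ has $J$ blocks in $\Re^d$. The algorithm will start at a large value of $s$ and must reach $s=1$.

At most $N$ blocks are *gates*, each with a hidden unit vector, its *key*. The other blocks are *blank*. A gate looks blank until $s$ falls to a certain level, and below that level it forces its block to move along the key.

We group the blocks into $n$ *stages* of $km$ blocks, each described by one convex inequality. Simply adding the barriers of the stages would multiply the barrier parameter by $n$. We avoid this with one further inequality, quadratic in $z$, that implies the inequalities of all stages except the current one.

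The three lemmas below are proved in Section 4.4.

### 4.1 Gates

Write $\langle t\rangle=\sqrt{1+t^2}$. Fix the following two smooth functions.

- An even function $h$ on $\Re$ with $h(t)=t^2$ for $|t|\le1$, $0<h''\le2$ everywhere, and $h''(t)=t^{-2}$ for $|t|\ge2$.
- A function $\psi\ge0$ on $(0,\infty)$ with $\psi(t)=-\ln t$ for $t\le\frac14$ and $\psi(t)=0$ for $t\ge\frac12$.

For a large absolute constant $\alpha$, let

$$\omega(r,\theta):=\alpha h(r)+\alpha h(\theta)+\psi\left(\frac{r-\theta}{\langle\theta\rangle}\right),\qquad \mu(\theta):=\min_r\omega(r,\theta),$$

where $\omega=+\infty$ if $r\le\theta$. Let $\bar\mu$ be the affine function that agrees with $\mu$ at $\pm k$. For $y\in\Re^d$, a unit vector $v$, and $r:=v^Ty$, define

$$\Omega^0(y,\theta):=\alpha\|y\|^2+\mu(\theta)-\bar\mu(\theta),\qquad \Omega^v(y,\theta):=\alpha\|y-rv\|^2+\omega(r,\theta)-\bar\mu(\theta).$$

These functions describe a blank block and a gate with key $v$, respectively.

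**Lemma 4.1** *Let $\Omega$ denote either function.*

*(i) $\Omega$ is smooth and convex on its domain, and $|\Omega'''|\lesssim(\Omega'')^{3/2}$.*

*(ii) $\Omega\ge\mu-\bar\mu$, and $0\le\bar\mu(\theta)-\mu(\theta)\lesssim k-|\theta|$ for $|\theta|\le k$.*

*(iii) $\|\nabla^2\Omega^0\|\lesssim1$, $\ \|\nabla^2\Omega^v\|\lesssim1+(r-\theta)^{-2}$, and $\|\nabla_y\Omega^v(rv,\theta)\|\lesssim1+(r-\theta)^{-1}$.*

*(iv) If $\theta\le-3$ and $|r|\le|\theta|/3$, then $\Omega^v\le\Omega^0$, with equality if $|r|\le1$.*

*(v) There is $r^*\in(k,2k]$, independent of $v$, with $\Omega^v(tr^*v,(2t-1)k)\le0$ for all $t\in[0,1]$.*

### 4.2 Stages

In this subsection $z=(z_1,\dots,z_{km})$ denotes the blocks of one stage. Let $E:=e^{21m}$ and $\sigma_j:=e^{1+20j/k}\le E$. For $\sigma>0$ put

$$\lambda_j:=\frac{\sigma+\sigma_j}{\sqrt{\sigma_j}}\ge2\sqrt\sigma,\qquad \theta_j:=k\,\frac{\sigma_j-\sigma}{\sigma_j+\sigma},\qquad y_j:=\frac{kz_j}{\lambda_j}.$$

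If block $j$ is blank, set $\Omega_j=\Omega^0$ and $z_j^*=0$. If it is a gate with key $v_j$, set

$$\Omega_j=\Omega^{v_j},\qquad r_j=v_j^Ty_j,\qquad z_j^*=\sqrt{\sigma_j}\,(r^*/k)\,v_j .$$

The function of the stage is

$$f(\sigma,z):=-\sqrt\sigma+\frac1{k^2}\sum_{j=1}^{km}\lambda_j\,\Omega_j(y_j,\theta_j). \tag{6}$$

**Lemma 4.2** *For a sufficiently large absolute constant $C_1$ and $\eta:=1/(C_1E^2)$, the following hold.*

*(i) $f$ is convex. Wherever $f<0$, we have $|f|\lesssim\sqrt\sigma$ and*

$$|f'''|\lesssim f''\left(|\dot\sigma|/\sigma+k\sqrt{f''/|f|}\right).$$

*(ii) On $W:=\{(\sigma,z)\mid\sigma\ge1,\ \|z-z^*\|\le2\eta\sqrt\sigma\}$ we have $f\le-\sqrt\sigma/2$ and*

$$\frac{f''}{|f|}\lesssim\frac{\dot\sigma^2}{\sigma^2}+\frac{E^4}{\sigma^{3/2}}\left[\|\dot z\|^2+(\|z\|^2+km)\frac{\dot\sigma^2}{\sigma^2}\right]. \tag{7}$$

*(iii) $f<0$ whenever $\sigma\ge C_1E$ and $\|z\|\le1$.*

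### 4.3 The Ground-Set and its Barrier

Now let $z=(z^1,\dots,z^n)$ and $z^*=(z^{*1},\dots,z^{*n})$ collect $n$ stages. For a large absolute constant $C_2$, set

$$R:=\sqrt{32EN},\qquad K:=C_2E^5J^2,\qquad u_i:=\frac{s}{K^{4(n-i)}},\qquad S:=C_1EK^{4(n-1)}.$$

Each gate has $\|z_j^*\|^2\le4E$, so $\|z^*\|^2\le R^2/8$. Let $f_i(s,z)$ be the function (6) of stage $i$, evaluated at $(1+u_i,z^i)$.

Choose smooth cutoffs $\chi,\xi:(0,\infty)\to[0,1]$ whose $p$-th derivatives at $u$ are $O(u^{-p})$ for $p\le3$, such that:

- $\chi=1$ on $(0,\frac12]$ and $\chi=0$ on $[1,\infty)$;
- $\xi=1$ on $[2K^{-2},K]$ and $\xi=0$ outside $[K^{-2},2K]$.

Define

$$q(s,z):=\frac{\|z\|^2}{R^2}+\frac1{8n}\sum_{i=1}^n\frac1{1+u_i}+\sum_{i=1}^n\chi(u_i)\frac{\|z^i-z^{*i}\|^2}{\eta^2+Ku_i}, \tag{8}$$

$$D:=\{(s,z)\mid s>0,\ q<1,\ f_1<0,\dots,f_n<0\},\qquad P:=\mathrm{cl}\,D .$$

Finally, for a large absolute constant $\Gamma$, let

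$$F_0:=-\Gamma k^2\left[\ln(1-q)+\ln s\right]-k^2\sum_{i=1}^n\xi(u_i)\ln\frac{-f_i}{\sqrt{1+u_i}}. \tag{9}$$

**Lemma 4.3** *The set $D$ is open and convex, and an absolute multiple $F$ of $F_0$ is an $O(k^2)$-self-concordant barrier for $P$. The constant does not depend on $m,n,N,d$. Furthermore, $\|z\|\le R$ on $P$, and*

$$(0,\infty)\times B(z^*,\eta/2)\subset D,\qquad [S,\infty)\times B(0,1)\subset D. \tag{10}$$

### 4.4 Proofs of the Lemmas

The constants are fixed in the order $\alpha,C_1,C_2,\Gamma$.

**Proof of Lemma 4.1:** We have $0\le h(t)\le t^2$, $|h'|\lesssim1$, $h''(t)\gtrsim\langle t\rangle^{-2}$ and $|h'''(t)|\lesssim\langle t\rangle^{-3}$. Thus $\omega_0:=\alpha h(r)+\alpha h(\theta)$ satisfies $|\omega_0'''|\lesssim(\omega_0'')^{3/2}$.

Let $t=(r-\theta)/\langle\theta\rangle$. For $t>\frac12$ we have $\omega=\omega_0$. Suppose $0<t\le\frac12$, and put $\nu=(|\dot r|+|\dot\theta|)/\langle\theta\rangle$. Then $\langle r\rangle\le\frac32\langle\theta\rangle$, so $\omega_0''\gtrsim\alpha\nu^2$. For $p=1,2,3$, the $p$-th directional derivatives of $t$ and of $\ln\langle\theta\rangle$ are $O(\nu^p)$. Hence

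$$\omega=\omega_0+\mathcal E\quad(t\ge\tfrac14),\qquad \omega=\omega_0-\ln(r-\theta)+\mathcal E\quad(t<\tfrac14),$$

where $|\mathcal E^{(p)}|\lesssim\nu^p$ with constants independent of $\alpha$. Choose $\alpha$ so that $|\mathcal E''|\le\omega_0''/2$. Then $\nabla^2\omega$ is positive definite and $|\omega'''|\lesssim(\omega'')^{3/2}$. The claims about $\Omega^v$ in (i) and (iii) follow.

The minimizer $r(\theta)$ of $\omega(\cdot,\theta)$ exists, and it is smooth by the implicit function theorem. The vector $w=(dr/d\theta,1)$ is conjugate to $(1,0)$ with respect to $\nabla^2\omega$. Therefore

$$\mu''=\nabla^2\omega[w,w]=\min_a\nabla^2\omega[(a,1),(a,1)],\qquad \mu'''=\nabla^3\omega[w,w,w].$$

This proves (i) for $\Omega^0$. Taking $a=1$, a direction in which $r-\theta$ is constant, gives $\mu''\lesssim1$ and completes (iii).

Next, $0\le\mu(\theta)\le\omega(\theta+\langle\theta\rangle,\theta)\lesssim\langle\theta\rangle$. Being convex, $\mu$ is therefore $O(1)$-Lipschitz, and (ii) follows.

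Under the hypotheses of (iv), $r-\theta\ge\frac23|\theta|\ge\frac12\langle\theta\rangle$, so the $\psi$-term vanishes. In particular $\mu(\theta)=\omega(0,\theta)=\alpha h(\theta)$. Thus $\Omega^v-\Omega^0=\alpha(h(r)-r^2)$, which proves (iv).

For (v), let $r^*=r(k)$. It lies in $(k,2k]$ because $\omega(\cdot,k)$ is increasing on $[2k,\infty)$. The convex function $\Omega^v$ vanishes at $(r^*v,k)$ and at $(0,-k)$, so it is nonpositive between them. ∎

**Proof of Lemma 4.2:** Let $p_j=k^{-2}\lambda_j\Omega_j(y_j,\theta_j)$. The quantities $\lambda_j$, $\lambda_jy_j$ and $\lambda_j\theta_j$ are affine in $(\sigma,z)$. By Proposition A.1 and Lemma 4.1(i), $p_j$ is convex and

$$|p_j'''|\lesssim p_j''\left(|\dot\sigma|/\sigma+k\sqrt{p_j''/\lambda_j}\right). \tag{11}$$

Because the numbers $\ln\sigma_j$ are spaced $20/k$ apart,

$$\sum_j\lambda_j(k-|\theta_j|)=2k\sqrt\sigma\sum_je^{-|\ln(\sigma/\sigma_j)|/2}\lesssim k^2\sqrt\sigma .$$

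Lemma 4.1(ii) then gives $-f\lesssim\sqrt\sigma\le\lambda_j$ for every $j$. Summing (11), and adding the contribution of $-\sqrt\sigma$, proves (i).

On $W$, for $C_1\ge4$, each gate satisfies

$$\frac{\lambda_j(r_j-\theta_j)}k=v_j^Tz_j-\frac{\sigma_j-\sigma}{\sqrt{\sigma_j}}\ge\frac\sigma{\sqrt{\sigma_j}}-2\eta\sqrt\sigma\ge\frac\sigma{2\sqrt{\sigma_j}} .$$

Hence $r_j-\theta_j\ge1/E$, and so $\|\nabla^2\Omega_j\|\lesssim E^2$ for all blocks. Proposition A.1 now gives

$$\begin{aligned}p_j''&\lesssim E^2\left[\frac{\|\dot z_j\|^2+\|z_j\|^2\dot\sigma^2/\sigma^2}{\lambda_j}+\frac{\sigma_j^{3/2}\dot\sigma^2}{(\sigma+\sigma_j)^3}\right]\\ &\le\frac{E^4}\sigma\left[\|\dot z_j\|^2+(\|z_j\|^2+1)\frac{\dot\sigma^2}{\sigma^2}\right].\end{aligned} \tag{12}$$

At $z=z^*$ every $p_j$ is nonpositive. For a blank block this follows from Lemma 4.1(ii), and for a gate from Lemma 4.1(v) with $t=\sigma_j/(\sigma+\sigma_j)$. Moreover, Lemma 4.1(iii) gives $\|\nabla_zf(\sigma,z^*)\|\lesssim E\sqrt{km}/k\le E^2$. Taylor's formula in $z$ and (12) show that on $W$,

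$$f\le-\sqrt\sigma+O(E^2\eta\sqrt\sigma+E^4\eta^2).$$

For large $C_1$ this is at most $-\sqrt\sigma/2$. Summing (12) then yields (7).

In (iii), for large $C_1$, we have $\theta_j\le-k/2$ and $\|y_j\|\le k/6$. Parts (iv) and (ii) of Lemma 4.1 give $p_j\le\alpha\|z_j\|^2/\lambda_j$. Hence $f\le-\sqrt\sigma+\alpha<0$. ∎

**Proof of Lemma 4.3:** Put $\tau=|\dot s|/s$. By taking $C_2$ large, we make $K$ exceed any prescribed absolute multiple of

$$nR^2,\qquad R^2/\eta^2,\qquad E^4(R^2+km). \tag{13}$$

*Step 1: $q$ is convex on $\{s>0,\ \|z\|<R\}$.* At a given point, at most one index has $u_i\in[\frac12,1]$. Let $\mathcal E$ be the corresponding term of the last sum in (8), or zero if there is none, and let $q_0=q-\mathcal E$. Locally, each nonzero term of $q_0$ is the squared norm of an affine map, divided by a positive affine function $\lambda$ with $|\lambda'|\le\tau\lambda$. By Proposition A.1 these terms are convex, and $|q_0'''|\le3\tau q_0''$.

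If such an index exists, the first two parts of (8) give $q_0''\gtrsim\|\dot z\|^2/R^2+\tau^2/n$. Since $\|z^i-z^{*i}\|\le2R$, we also have

$$|\mathcal E''|\lesssim\frac{\|\dot z\|^2+R^2\tau^2}K,\qquad |\mathcal E'''|\lesssim\tau\,\frac{\|\dot z\|^2+R^2\tau^2}K .$$

By (13), $|\mathcal E''|\le q_0''/2$ and $|\mathcal E'''|\le\tau q_0''$. In all cases, therefore,

$$q''\ge q_0''/2\ge\|\dot z\|^2/R^2,\qquad |q'''|\le8\tau q''. \tag{14}$$

As $q<1$ forces $\|z\|<R$, the set $D$ is open and convex. From now on let $\nu^2:=q''+\tau^2$.

*Step 2: stages other than the current one.* Suppose that $q<1$ and $u_i\notin(2K^{-2},K)$. We claim that $(1+u_i,z^i)$ lies in the set $W$ of stage $i$, and that

$$|f_i'|\le4\nu|f_i|,\qquad f_i''\lesssim\nu^2|f_i|. \tag{15}$$

Let $w=z^i-z^{*i}$. If $u_i\ge K$, then $\|w\|\le2R$, and $\|\dot z\|\le R\nu$ by (14). Also $3R\le\eta\sqrt K$ by (13).

If $u_i\le2K^{-2}$, then $\lambda:=\eta^2+Ku_i\le2\eta^2$, and $\|w\|^2/\lambda<1$ is a term of $q_0$. Thus $\|w\|\le\sqrt2\,\eta$, and

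$$q_0''\ge\frac{2\|\dot z^i-w\lambda'/\lambda\|^2}\lambda\ge\frac{\|\dot z^i\|^2}\lambda-2\tau^2 .$$

Together with (14), this gives $\|\dot z^i\|\le2\eta\nu$.

In either case the point lies in $W$, and it remains there after a step $\pm(\dot s,\dot z)$ with $\nu\le\frac14$. Since $f_i$ is convex and is negative on $W$, we have $f_i\pm f_i'<0$ for such steps. This is the first inequality in (15). The second follows from (7), (13) and the bounds on $\dot z$ just obtained. Here we use $\sigma\ge K$ in the first case, and $|\dot\sigma|/\sigma\le2K^{-2}\tau$ in the second.

*Step 3: the differential inequalities.* Let $\Phi=-k^2[\ln(1-q)+\ln s]$ and $\Psi_i=-k^2\ln(-f_i)$. Proposition A.2, together with (14) and Lemma 4.2(i), shows that on $D$:

$$\Phi''\ge k^2\nu^2,\qquad (\Phi')^2\le2k^2\Phi'',\qquad |\Phi'''|\lesssim(\Phi'')^{3/2},$$

$$(\Psi_i')^2\le k^2\Psi_i'',\qquad |\Psi_i'''|\lesssim(\Psi_i''+\Phi'')^{3/2}.$$

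At any point at most one index has $u_i\in[K^{-2},2K]$, and the other terms of the sum in (9) vanish nearby. We claim that locally

$$F_0=\Gamma\Phi+\Psi+\mathcal E,\qquad |\mathcal E'|\lesssim k^2\nu,\quad |\mathcal E''|\lesssim k^2\nu^2,\quad |\mathcal E'''|\lesssim k^3\nu^3, \tag{16}$$

where $\Psi$ is $0$ or $\Psi_i$, and the constants do not depend on $\Gamma$.

If $u_i\in(2K^{-2},K)$, take $\Psi=\Psi_i$ and $\mathcal E=\frac12k^2\ln(1+u_i)$. Otherwise take $\Psi=0$ and $\mathcal E=\xi(u_i)[\Psi_i+\frac12k^2\ln(1+u_i)]$. By Step 2 and Lemma 4.2, $|f_i|$ is within an absolute factor of $\sqrt{1+u_i}$, so the bracket is $O(k^2)$. Its derivatives obey the bounds in (16), by (15) and Proposition A.2. The $p$-th derivative of $\xi(u_i)$ is $O(\tau^p)$, and the product rule proves (16).

Choose $\Gamma$ so that $|\mathcal E''|\le\Gamma\Phi''/2$. Then $F_0''\ge\Gamma\Phi''/2+\Psi''$, and consequently

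$$|F_0'''|\lesssim(F_0'')^{3/2},\qquad (F_0')^2\lesssim k^2F_0'' .$$

An absolute multiple of $F_0$ therefore satisfies the required inequalities.

*Step 4: the boundary, and (10).* Each term in (9) is bounded below on bounded subsets of $D$, by Lemma 4.2(i). At a boundary point with $s=0$ or $q=1$, the function $\Phi$ tends to $+\infty$. At any other boundary point some $f_i$ equals zero, since $f_i$ is continuous as a map into $(-\infty,+\infty]$. Step 2 then forces $u_i\in(2K^{-2},K)$. So $\xi(u_i)=1$ nearby, and again $F_0\to+\infty$.

On the first set in (10), $q\le\frac14+\frac18+\frac14$, and Lemma 4.2(ii) applies to every stage. On the second, every $u_i\ge C_1E$, so $q\le R^{-2}+\frac18$ and Lemma 4.2(iii) applies. ∎

## 5 Lower Bounds on the Complexity of Computing a Feasible Solution

Let $H:=\ln\max\{\Delta,1/\delta\}$. The following theorem is proved at the end of the section.

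**Theorem 5.1** *There is an absolute constant $C_*\ge4$ with the following property. Suppose the integers $k\ge6$, $m,n\ge1$ and $1\le N\le J=kmn$ satisfy*

$$C_*k^2\le\vartheta,\qquad e^{C_*m}N\le\gamma^2,\qquad C_*(n-1)(m+\ln J)\le H. \tag{17}$$

*Then $\mathcal Q\gtrsim N\ln(2J/N)$.*

**Proof of Theorem 1.1:** Theorem 3.1 gives $\mathcal Q\lesssim\gamma^2\ln M$. If $M\le\gamma^2\ln M$, then $M\le\gamma^4$, so $\ln\vartheta\lesssim L$ and (2) gives $\mathcal Q\lesssim M$. Hence $\mathcal Q\lesssim U$.

For the lower bounds, let $\Lambda=\ln(\gamma+M)$. Given an integer $m\in[1,\ln\gamma]$, choose

$$k=\left\lfloor\sqrt{\vartheta/C_*}\right\rfloor,\qquad n=1+\left\lfloor\frac H{2C_*\Lambda}\right\rfloor,\qquad N=\min\left\{J,\ \lfloor\gamma^2e^{-C_*m}\rfloor\right\}.$$

For large $C_0$ we have $k\ge6$, and $N\ge1$ for the values of $m$ used below. Since $L/2\le\ln\gamma+H\le2L$, we have $mn\le2L$ and $n\gtrsim L/\Lambda$. Thus

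$$mM/\Lambda\lesssim J\le M .$$

In particular $m+\ln J\le2\Lambda$, and (17) holds.

If $M\le\gamma^{2-\kappa}$, take $m=\max\{1,\lfloor\kappa\ln\gamma/C_*\rfloor\}$. Then $\gamma^2e^{-C_*m}\gtrsim M\ge J$ and $\Lambda\lesssim\ln\gamma$. Hence $N\gtrsim J\gtrsim\kappa M$, which proves (i).

If $M\ge\gamma^{2+\kappa}$, take $m=1$. Then $\gamma^2\le M^{1-\kappa/3}$, so

$$J\gtrsim M/\ln M\gtrsim\kappa\gamma^2M^{\kappa/6}.$$

Thus $N\gtrsim\kappa\gamma^2$ and $J/N\gtrsim\kappa M^{\kappa/6}$. Since also $J/N\ge1$, the quantity $\ln(2J/N)$ is at least $\ln M$ times a positive constant depending only on $\kappa$. This proves (ii).

Finally, if $M\le\gamma^3$, then $m=1$ gives $N\gtrsim\min\{M/\ln\gamma,\gamma^2\}\gtrsim U/\ln\gamma$. The case $M\ge\gamma^3$ is covered by (ii) with $\kappa=1$. ∎

It remains to examine what a query reveals. Define the *window* of a block as the interval of values of $s$ for which $|\theta_j|\le3$. Since $\theta_j=k\tanh(\frac12\ln(\sigma_j/\sigma))$ and $k\ge6$, we have $|\ln(\sigma/\sigma_j)|\le8/k$ in the window. The windows of stage $i$ are therefore disjoint and lie in the range $1<u_i<K$. Hence all $J$ windows are disjoint and lie above $s=1$.

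**Lemma 5.1** *Let $\mathcal U$ be a set of gates. Suppose that $s>0$ and that $|v_j^Tz_j|\le1/k$ for all $j\in\mathcal U$.*

*(i) If $s$ is below the window of some gate in $\mathcal U$, then $(s,z)\notin P$.*

*(ii) If $s$ is above the windows of all gates in $\mathcal U$, then making these gates blank, with all parameters kept fixed, changes none of $q,f_1,\dots,f_n$ near $(s,z)$. In particular it does not change the oracle's answer.*

**Proof:** Since $\lambda_j\ge2$, we have $|r_j|\le\frac12$ for $j\in\mathcal U$. In (i) some such gate has $\theta_j>3$. This violates the linear inequality $\lambda_j(r_j-\theta_j)\ge0$, which is valid on $P$.

In (ii) these gates have $\theta_j<-3$, and Lemma 4.1(iv) gives the claim for the $f_i$. A stage containing one of them has $u_i>1$. So $\chi(u_i)=0$ nearby, and $q$ does not involve $z^{*i}$. ∎

**Lemma 5.2** *Suppose that, for every $d$ and every choice of $N$ gates and keys, an algorithm finds a point of $P$ with $s=1$ with probability at least $2/3$, using at most $Q$ queries. Then $Q\gtrsim N\ln(2J/N)$.*

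**Proof:** Order the blocks by decreasing window, and form $N$ consecutive groups of $\lfloor J/N\rfloor$ blocks. Let gate $l$ be a uniformly random block of group $l$, with a uniformly random unit key, all choices being independent. The remaining blocks are blank.

We run the algorithm against a simulated oracle that discloses the gates in order. Queries with $s\le0$ or $\|z\|>R$ are answered "outside". For any other query, let $l$ be the first undisclosed gate.

- If $s$ is above its window, answer as if only gates $1,\dots,l-1$ were present.
- If $s$ is in its window, disclose gate $l$, and answer as if only gates $1,\dots,l$ were present.
- If $s$ is below its window, answer "outside".

Once all gates are disclosed, answer truthfully. We regard the output as a $(Q+1)$-st query.

Call the simulated run *bad* if some query with $\|z\|\le R$ has $|v_j^Tz_j|>1/k$ for a gate $j$ not disclosed before that query. Fix the algorithm's random choices, the gate positions, and all keys but $v_j$. The queries up to and including the one that discloses $j$ are then independent of $v_j$. Each of them with $\|z\|\le R$ has $\mathbb E(v_j^Tz_j)^2\le R^2/d$. By Markov's inequality, the run is bad with probability at most $N(Q+1)k^2R^2/d$. Choose $d$ so that this is at most $1/6$.

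By Lemma 5.1, a run that is not bad coincides with the true run. Its output, having $s=1$, can lie in $P$ only if all gates have been disclosed. So all gates are disclosed with probability at least $1/2$. In particular $Q\ge N$.

Now fix instead the random choices and the keys. A simulated run is determined by the sequence of cases "above", "in" and "below" that occur, because a query in a window identifies that window. When all gates are disclosed, this sequence determines their positions. Hence at most $3^Q$ choices of positions lead to full disclosure, and

$$3^Q\ge\tfrac12\lfloor J/N\rfloor^N .$$

Together with $Q\ge N$, this proves the lemma. ∎

**Proof of Theorem 5.1:** We turn the sets of Section 4 into instances of $G_P$ in three ways. In each, the data given to the algorithm do not depend on the gates or their keys.

*Case 1: $n=1$.* Use the equation $s=1$, and set $x^0=x^r=(2S,0)$. By (10), $\mathrm{dist}(x^0,\partial P)\ge1$ and $B((1,z^*),\eta/2)\subset P$. Thus $g\le2(2S+R)/\eta$, where $S=C_1E$.

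If $n\ge2$, then $\ln(4S)\lesssim(n-1)(m+\ln J)$. For large $C_*$, (17) gives $4S\le\max\{\Delta,1/\delta\}$, so one of the next two cases applies.

*Case 2: $4S\le\Delta$.* Use $s=1$, $x^0=(2S,0)$ and $x^r=(1,0)$. Then $\mathrm{dist}(x^0,\partial P)\ge1$, $\|x^0-x^r\|\le\Delta$ and $g\le2R/\eta$.

*Case 3: $4S\le1/\delta$.* Replace $P$ by its projective image

$$\tilde P:=\mathrm{cl}\{(t,w)\mid t>0,\ (R/t,\ Rw/t)\in D\}.$$

Apply (B3) and restrict to the affine slice with arguments $((1,w),t/R)$. This gives an $O(k^2)$-self-concordant barrier for $\tilde P$, and each query to it can be answered with at most one query to $F$. Use the equation $t=R$, which corresponds to $s=1$, and set $x^0=x^r=(R/(2S),0)$.

Points of $B(x^0,1/(4S))$ have $R/t\ge S$ and $\|Rw/t\|\le1$. Points of $B((R,z^*),\eta/8)$ have $t\ge R/2$ and

$$\|Rw/t-z^*\|\le\frac{R\|w-z^*\|+|R-t|\,\|z^*\|}t\le\eta/2 .$$

By (10) both balls lie in $\tilde P$. Thus $\mathrm{dist}(x^0,\partial\tilde P)\ge\delta$ and $g\le16R/\eta$.

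In all three cases the barrier parameter is $O(k^2)$. Both $g$ and the largest distance from $x^r$ to a feasible point are $O(E^3\sqrt N)$. For large $C_*$, (17) makes the parameter at most $\vartheta$ and the other two quantities at most $\gamma$. So (1) holds, and Lemma 5.2 completes the proof. ∎

**Remark 5.1** *The bound $\mathcal Q\ge N$, and with it Theorem 1.1(i), holds even if outside queries must be answered with a separating hyperplane, chosen by the oracle.*

Indeed, list the constraints in the following order: $s>0$; $\|z\|^2<R^2$; the gate inequalities $\lambda_j(r_j-\theta_j)>0$, by decreasing window; $q<1$; and $f_1<0,\dots,f_n<0$. Let the oracle return the linearization of the first violated one.

In the simulation, let a query in or below the window of the first undisclosed gate $l$ disclose that gate, and answer it using gates $1,\dots,l$. If the run is not bad, a query below the window violates the inequality of gate $l$, so later gates do not affect the answer. The other queries are covered by Lemma 5.1(ii). Each query still discloses at most one gate, and so $Q\ge N$. In Case 3, the projective map carries separating hyperplanes to separating hyperplanes, and queries with $t\le0$ are answered with the inequality $t\ge0$.

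## APPENDIX

Both propositions are routine calculations of the kind used in [8] and [9].

**Proposition A.1:** *Let $\lambda>0$ and $w$ be affine, let $\Omega$ be $C^3$, and put $p=\lambda\,\Omega(w/\lambda)$ and $v=(w/\lambda)'$. Then*

$$p''=\lambda\nabla^2\Omega[v,v],\qquad p'''=\lambda\nabla^3\Omega[v,v,v]-3(\lambda'/\lambda)\,p''.$$

**Proof:** Differentiate, using $v'=-2(\lambda'/\lambda)v$. ∎

**Proposition A.2:** *Let $k\ge1$ and $\tau\ge0$. Suppose that $f<0$, $f''\ge0$ and $|f'''|\lesssim f''(\tau+k\sqrt{f''/|f|})$. Then $\Psi=-k^2\ln(-f)$ satisfies*

$$\Psi''=k^2\left(\frac{(f')^2}{f^2}+\frac{f''}{|f|}\right),\qquad (\Psi')^2\le k^2\Psi'',\qquad |\Psi'''|\lesssim(\Psi''+k^2\tau^2)^{3/2}.$$

**Proof:** Let $a_p=f^{(p)}/|f|$. Then $\Psi'=k^2a_1$, $\Psi''=k^2(a_1^2+a_2)$ and $\Psi'''=k^2(2a_1^3+3a_1a_2+a_3)$. Now use $k|a_1|\le\sqrt{\Psi''}$, $k^2a_2\le\Psi''$ and $|a_3|\lesssim a_2(\tau+k\sqrt{a_2})$. ∎
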